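# Minreg: The approximation bound from a single iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Minreg algorithm of Pe'er, Regev and Tanay selects gene regulators greedily. Their theorem states that, for a non-negative, monotone, α-modular score, *k* exact greedy choices come within a factor α + 1 of the best set of *k* regulators. We prove this by examining one iteration whose gain is at most the average. The proof needs neither a recurrence nor a matching between optimal and selected regulators, and it uses α-modularity over only one base set. A separate example shows that the bound can fail if the gains are estimated by the inner loop of the published pseudo-code.

**Keywords:** greedy algorithms; approximation bounds; α-modularity; gene networks.

## INTRODUCTION

Greedy selection is a standard way to find a few variables that predict many others. Pe'er *et al.* (2002) applied it to gene regulation and stated an approximation factor of α + 1, where α limits how much one regulator can gain from the presence of others. Both the condition and the factor come from work on auctions (Lehmann *et al.*, 2001). The proof was deferred to a website, and performance guarantees were taken up again by Pe'er *et al.* (2006).

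The shortest published proofs we know follow the algorithm through its whole run. One matches each element of an optimal set with its own iteration (Gatmiry and Gomez-Rodriguez, 2018, extending a result of Fisher *et al.*, 1978). The other solves a recurrence for the distance to the optimum (Nemhauser *et al.*, 1978; Das and Kempe, 2011).

Here we show that one iteration suffices. When the algorithm gains no more than its average, no candidate has much to offer, and by α-modularity neither has the optimal set. The ingredients are classical. Bounding the optimum by the gains available at a greedy set is due to Nemhauser *et al.* (1978). Comparing these gains with an average or a threshold is familiar for submodular functions (Badanidiyuru *et al.*, 2014; Mirrokni and Zadimoghaddam, 2015), and for α = 1 the argument should be regarded as folklore. Our contribution is the resulting proof for every α.

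As in the original description, the score is non-negative and monotone, and each iteration selects a candidate of largest marginal utility. After the proof we explain how this relates to the shortcuts in the published pseudo-code.

## REGULATION MODEL

### Formal problem definition

Let $\mathcal X$ be a finite set of genes and $\mathcal C$ a finite set of candidate regulators. A local score $Score(X,P)$ measures how well the parents $P\subseteq\mathcal C$ predict the gene $X$. If each gene may have at most $d$ parents, a regulator set $R$ has the value

$$F(R)=\sum_{X\in\mathcal X}\ \max_{P\subseteq R,\ |P|\le d} Score(X,P). \tag{1}$$

**PROBLEM 1. Best Regulator Set.** *Given $k\ge1$, find a set attaining*

$$F_{opt}=\max\{F(R): R\subseteq\mathcal C,\ |R|\le k\}.$$

Pe'er *et al.* (2002) score by mutual information, so their $F$ is non-negative. We state this assumption explicitly, since the bound would fail for a negative constant function. Our proof does not use the special form (1).

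## APPROXIMATION ALGORITHM

### Greedy algorithm

Write $F(A|R)=F(A\cup R)-F(R)$ for the marginal utility, or *gain*, of $A$ at $R$. We identify a candidate with the set containing only that candidate.

Minreg starts from $R=\emptyset$. Each iteration adds to $R$ a candidate $c\in\mathcal C$ that maximizes $F(c|R)$, with ties broken arbitrarily. Let $F_{minreg}$ be the value of the final set.

### Approximation bound

**DEFINITION 1** (Lehmann *et al.*, 2001; Pe'er *et al.*, 2002). *For $\alpha\ge1$, we call $F$ α-modular if all sets $A,R\subseteq\mathcal C$ and all $z\in\mathcal C$ satisfy*

$$F(A\cup z|R)\le F(A|R)+\alpha F(z|R). \tag{2}$$

**THEOREM 1.** *Let $F$ be non-negative, monotone increasing and α-modular. A run of Minreg with $k\ge1$ iterations satisfies*

$$(\alpha+1)F_{minreg}\ge F_{opt}. \tag{3}$$

**PROOF.** The gains of the $k$ iterations sum to $F_{minreg}-F(\emptyset)\le F_{minreg}$, so some iteration gains at most $F_{minreg}/k$. Let $S$ be the set held just before that iteration. Since the algorithm takes the largest gain,

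$$F(c|S)\le F_{minreg}/k\qquad\text{for every } c\in\mathcal C.$$

By (2), adding a candidate to any set $A$ therefore raises $F(A|S)$ by at most $\alpha F_{minreg}/k$. An optimal set $O$ is built from $\emptyset$ by at most $k$ additions, so $F(O|S)\le\alpha F_{minreg}$. As $F$ is monotone and $S$ lies in the final set,

$$F_{opt}\le F(S\cup O)=F(S)+F(O|S)\le F_{minreg}+\alpha F_{minreg}.\qquad\blacksquare$$

## SCOPE OF THE GUARANTEE

The pseudo-code in Figure 1 of Pe'er *et al.* (2002) has two further features: it stops at a threshold, and it estimates $F$ by an inner greedy loop. This section describes their effect. Nothing in it is needed for the proof above.

### The stopping threshold

The pseudo-code stops once all gains are below a threshold $\tau>0$, and its caption calls the number of selected regulators $k$. Theorem 1 applies with this $k$ for every $\tau$, because the proof does not depend on why the run ended.

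Suppose instead that a budget $k$ is prescribed and the threshold ends the run before it is spent. Taking $S$ to be the final set, the same argument gives

$$F_{opt}\le F_{minreg}+\alpha k\tau .$$

Thus (3) still holds if $\tau\le F_{minreg}/k$. Some restriction is necessary here. For $F(R)=|R|$ on three candidates, with $\alpha=1$, $k=3$ and $\tau=2$, the run stops at value 1 while the optimum is 3.

### The inner loop

The text of Pe'er *et al.* (2002) defines the greedy choice through the true gains $F(c|R)$, as we have done. Their pseudo-code estimates each maximum in (1) by choosing up to $d$ parents greedily. Call the resulting estimate $\hat F$.

Theorem 1 holds for any set function, so it also covers the reading in which the hypotheses, the choices and the optimum all refer to $\hat F$. One could instead impose the hypotheses on $F$ and make the choices by $\hat F$. Under that reading the statement is false.

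**PROPOSITION 1.** *There is an instance with mutual information scores, $d=3$ and $k=30$, in which $F$ is monotone and 1-modular, but greedy selection by $\hat F$ returns a set $R$ of $k$ regulators with $2F(R)<F_{opt}$.*

**PROOF.** Take uniform 8-bit strings $s_g,b_{g1},b_{g2},b_{g3}$ for $1\le g\le10$, and fair bits $u_1,u_2,w_1,\dots,w_{18}$, all independent. This is the empirical distribution of a dataset that lists each outcome once.

The candidates are the bits $u_i$ and $w_j$, together with ten groups of three variables $a_{gi}=(s_g,b_{gi})$. With $\oplus$ denoting bitwise exclusive or, the genes are

$$V_g=s_g,\qquad H_g=(b_{g1}\oplus b_{g2},\ b_{g1}\oplus b_{g3},\ u_1,\ u_2),\qquad W_j=w_j .$$

For a set of candidates, let $t_g$ count its members in group $g$, and let $u$ and $w$ count its members among the $u_i$ and the $w_j$. Its mutual information, in bits, is

- $8\min(t_g,1)$ with $V_g$;
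- $8\max(t_g-1,0)+u$ with $H_g$;
- 1 with $W_j$ if it contains $w_j$, and 0 otherwise.

Maximizing over at most three parents, $V_g$ and $H_g$ together contribute $8t_g+\min(u,3-t_g)$. Hence

$$F(R)=\sum_{g=1}^{10}\bigl(7t_g+\min(t_g+u,3)\bigr)+w .$$

The gains of this function are non-negative and never increase as $R$ grows, so it is monotone and 1-modular. The thirty candidates $a_{gi}$ give $F_{opt}\ge240$.

Now select by $\hat F$, which equals $F$ on sets of at most three candidates. The first two iterations take $u_1$ and $u_2$, each of which gains 10, while any other candidate gains at most 8. From then on, the inner loop for $H_g$ begins with $u_1$ and $u_2$, and no third parent adds anything. On sets containing both bits, therefore,

$$\hat F(R)=20+8\sum_{g=1}^{10}\min(t_g,1)+w .$$

The next ten iterations take one member of each group, and the following eighteen take the $w_j$. A threshold of $1/2$ does not interrupt them. The budget is now spent, all estimated gains are zero, and $F(R)=\hat F(R)=118<240/2$. ∎

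## DISCUSSION

Theorem 1 follows from one greedy choice and the fact that a minimum is at most an average. We compare this argument with the two published routes, each reduced to the present setting. Let $R_i=\{r_1,\dots,r_i\}$ be the set held after $i$ iterations.†

The matching proof (Gatmiry and Gomez-Rodriguez, 2018, Theorem 9) lists the optimal set as $o_1,o_2,\dots$ and assigns $o_i$ to iteration $i$. For every $i$ it establishes

$$F(o_i\,|\,R_k\cup\{o_1,\dots,o_{i-1}\})\le\alpha F(o_i|R_{i-1})\le\alpha F(r_i|R_{i-1}),$$

and then sums along the two chains of sets. The recurrence proof (Nemhauser *et al.*, 1978; Das and Kempe, 2011; see Neagu *et al.*, 2026, for a recent account) bounds $F(O|R_{i-1})$ at every iteration to obtain

$$F_{opt}-F(R_i)\le\Bigl(1-\frac1{\alpha k}\Bigr)\bigl(F_{opt}-F(R_{i-1})\bigr).$$

It then unrolls the recurrence and estimates the resulting power. Table 1 summarizes the difference.

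**Table 1.** What each proof of (3) uses

| Proof | Iterations at which the greedy choice is used | Base sets $R$ in (2) | Further device |
|---|---|---|---|
| Matching | $k$ | $k$ | Assignment of optimal elements to iterations |
| Recurrence | $k$ | $k$ | Solving a recurrence and estimating a power |
| This paper | 1 | 1 | A minimum is at most an average |

The earlier proofs are already short, so the saving in length is modest. Their extra structure also yields more: the matching extends to matroids, and the recurrence gives the better factor $1/(1-e^{-1/\alpha})$. Neither device is needed for (3).

The closest use of averaging that we know is by Mirrokni and Zadimoghaddam (2015), who bound the gains at the *final* set of a submodular greedy run by the average gain. A direct transfer to α-modular functions pays α twice, once to move the bound to the final set and once to add the optimal elements, and gives $1+\alpha^2$. Staying at $S$ removes the first step along with its loss.

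Finally, the proof needs little of the hypothesis. For a non-negative monotone score, α-modularity can be replaced by the single inequality $F(O|S)\le\alpha\sum_{c\in O}F(c|S)$, for one optimal set $O$ and the set $S$ preceding one iteration of at most average gain.

† The original proof was not available to us for this comparison. As we recall it, the version in Pe'er *et al.* (2006) is an induction on $k$ in the manner of Lehmann *et al.* (2001).

## REFERENCES

Badanidiyuru,A., Mirzasoleiman,B., Karbasi,A. and Krause,A. (2014) Streaming submodular maximization: massive data summarization on the fly. *KDD'14*.

Das,A. and Kempe,D. (2011) Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML'11*. arXiv:1102.3975.

Fisher,M.L., Nemhauser,G.L. and Wolsey,L.A. (1978) An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, **8**, 73–87.

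Gatmiry,K. and Gomez-Rodriguez,M. (2018) Non-submodular function maximization subject to a matroid constraint, with applications. arXiv:1811.07863.

Lehmann,B., Lehmann,D. and Nisan,N. (2001) Combinatorial auctions with decreasing marginal utilities. *EC'01*. Full version, arXiv:cs/0202015.

Mirrokni,V. and Zadimoghaddam,M. (2015) Randomized composable core-sets for distributed submodular maximization. *STOC'15*. arXiv:1506.06715.

Neagu,R.-M., Pemmaraju,S. and Adhikari,B. (2026) Unified weakly modular function guarantees. arXiv:2612.22912.

Nemhauser,G.L., Wolsey,L.A. and Fisher,M.L. (1978) An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, **14**, 265–294.

Pe'er,D., Regev,A. and Tanay,A. (2002) Minreg: inferring an active regulator set. *Bioinformatics*, **18** (Suppl. 1), S258–S267.

Pe'er,D., Tanay,A. and Regev,A. (2006) MinReg: a scalable algorithm for learning parsimonious regulatory networks in yeast and mammals. *J. Mach. Learn. Res.*, **7**, 167–189.
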